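\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Loss}{\mathsf{Loss}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Horizon-Free Prediction for General Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an unknown, partially observed linear dynamical system can be predicted in polynomial time, under adversarial noise, with a total squared error bounded independently of the horizon and of the size of the outputs. For diagonalizable marginally stable systems, the ratio of error to noise energy comes within a factor $1+\eps$ of the optimum for a learner who knows the system. The same algorithm has a finite ratio on every system, stable or not. Over all systems with $m$ outputs that admit ratio $\gamma^2$ when known, the minimax ratio for large $\gamma$ is $\gamma^{2m+2}$, up to a factor $O(m)$, whatever the hidden dimension.
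\end{abstract}

\section{Introduction}

A linear dynamical system (LDS) turns inputs $x_t\in\R^n$ into outputs $y_t\in\R^m$ through a hidden state $h_t\in\R^d$:
\begin{equation}\label{eq:lds}
h_t=Ah_{t-1}+Bx_t+\eta_t,\qquad y_t=Ch_t+Dx_t+\xi_t .
\end{equation}
Suppose that an adversary picks the noise $w_t=(\eta_t,\xi_t)$, and that a learner must predict each output before seeing it. Write
\[
\Loss(T)=\sum_{t=1}^T\norm{\hat y_t-y_t}^2,\qquad L=\sum_{t=1}^T\norm{w_t}^2 .
\]
A learner who knows the matrices can ensure $\Loss(T)\le\gamma^2L$ for all $T$, where $\gamma$ is the optimal $H^\infty$ prediction gain of the system. This guarantee holds for any spectrum and for outputs of any size. We ask how much of it survives when the matrices are unknown.

Hazan, Lee, Singh, Zhang and Zhang \cite{HLSZZ} gave an efficient algorithm with
\begin{equation}\label{eq:old}
\Loss(T)\le \tilde O\big(R_1^3R_x^2R_\Theta^4R_\Psi^2R_y^2\,d^{5/2}n\sqrt T\big)+O\big(R_\infty^2\tau^3R_\Theta^2R_\Psi^2\,L\big).
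\end{equation}
Here $A$ has spectral radius at most $1$ and an eigenbasis with condition number $R_\Psi$. The numbers $R_x$, $R_y$ and $R_\Theta$ bound the inputs, the outputs and the matrices $B,C,D$. Finally, $\tau,R_1,R_\infty$ are the degree and coefficient norms of a polynomial vanishing at the phases of the eigenvalues; these norms can be exponential in $d$. The aim stated in \cite[Section 2.1]{HLSZZ} is a loss governed by the noise and not by $T$. We attain this aim, with the best possible dependence on the noise.

\subsection{Our contributions}

We call the coefficient of $L$ in a loss bound its \emph{competitive ratio}. All of our upper bounds come from one deterministic algorithm, under different parameter settings. It is not told $T$, $L$, or the scale of any signal, and its cost per round does not grow with time.

\begin{itemize}
\item \textbf{No dependence on the horizon or the outputs.} For the systems of \cite{HLSZZ},
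\[
\Loss(T)\le O\big(1+R_\Theta^2R_\Psi^2\big)\cdot\big(L+md^2R_\Theta^2R_x^2\big)\qquad\text{for all }T.
\]
The quantities $T,R_y,\tau,R_1,R_\infty$ in \eqref{eq:old} have all disappeared. The remaining ratio is optimal for this class up to an absolute constant.

\item \textbf{The optimal ratio for each system.} For the same systems,
\[
\Loss(T)\le(1+\eps)\gamma^2L+\mathrm{poly}(d,m,R_\Theta,R_\Psi,1/\eps)\cdot\big(R_x^2+\max_t\norm{w_t}^2\big).
\]
On no such system can a ratio below $\gamma^2$ be achieved, even with bounded outputs and an additive term $o(T)$. The term $\max_t\norm{w_t}^2$ cannot be dropped.

\item \textbf{Arbitrary systems.} With no assumption on $A$, and given an upper bound $\bar\gamma\ge\gamma$,
\[
\Loss(T)\le O\big(m\bar\gamma^{2m+2}\big)\cdot\big(L+d^2R_\Theta^2R_x^2\big).
\]
Every algorithm has ratio at least $\frac12(\bar\gamma^2-2)^{m+1}$ on this class. Thus the exponent is set by the number of outputs, and not by the hidden dimension. With one output, ignorance of the system squares the ratio.
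\end{itemize}

\subsection{Techniques}

Online least squares is usually analyzed by bounding a sum of leverage scores by a log-determinant and multiplying by the largest error. The first step introduces $T$, and the second introduces $R_y$. We instead raise the regularization, in each round, just enough to keep the leverage below a fixed cap $\kappa$. The loss is then at most $1+\kappa$ times the final regularized objective.

The main point is that the regularization stays on the scale of the noise and the inputs, even if the outputs explode. Autoregressive features are shifts of one sequence, so a scalar filter that makes the outputs small also makes the features small. If this filter has small coefficients, it writes the current features as a short combination of past ones, up to a small remainder.

We therefore need two filters: an accurate one to compete against, and a scalar one to control the leverage. The algorithm computes neither. We obtain the first from the Kalman predictor, and the second from its determinant or from a spectral factorization. Both have infinite memory at first. Rather than truncate them, we cancel their poles exactly with a polynomial of degree $O(d^2/\eps)$, which raises their gain by a factor of only $1+\eps$. No approximation error is left to accumulate over time.

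\subsection{Related work}

Spectral filtering was introduced in \cite{HSZ} for symmetric systems and extended in \cite{HLSZZ}. The strongest subsequent bounds that we know of are polylogarithmic in $T$. For noiseless systems with bounded outputs, Marsden and Hazan \cite{MH} obtain loss $O(\log^2T)$ when the spectrum lies in the unit disk and avoids a wedge. Ran-Milo, Assos and Hazan \cite{RAH} obtain $O(\log^3T)$ for arbitrary spectra, again without noise, and leave growing outputs open. Under adversarial noise, Pai and Zheng \cite{PZ} obtain regret $O(\log^2T)$ against strongly stable observers, for marginally stable systems that are known or have real spectrum. Our bounds remove the dependence on $T$ while allowing adversarial noise, unknown complex spectra and unbounded outputs together. They do not subsume these works: \cite{MH,RAH} can avoid polynomial dependence on $d$, and the benchmark of \cite{PZ} adapts to the realized noise sequence.

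For \emph{bounded} data, a horizon-free bound already follows from the Cayley--Hamilton theorem and the analysis of gradient descent in \cite{CLW}. Its ratio and additive term can both be exponential in $d$.

In robust control, Kjellqvist and Rantzer \cite{KR} study the gain from noise to prediction error for a finite list of candidate models. They name the smallest achievable gain, and infinite model classes, as open directions. Finite gain for the control of unknown fully observed systems is obtained in \cite{CGHM}. Our lower bound for arbitrary systems uses a state that grows in a fresh direction at each step, as does the lower bound of \cite{CH}.

Several of our ingredients are known. The relation between leverage and least-squares loss is classical \cite{AW,HK}. Recurrences among the regressors are used to control online least squares in \cite{GLSZZ,TP}, and scalar autoregressive coefficients appear in \cite{HLSZZ}. The polynomial $\varphi$ in Lemma~\ref{lem:zeros} is the solution by Lachance, Saff and Varga \cite{LSV} of a problem of Hal\'asz. That $d$ prescribed zeros fit into degree about $d^2$ is familiar from Littlewood-type problems \cite{BEK}.

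\section{Preliminaries}

\subsection{Setting}

In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. The data follow \eqref{eq:lds} with $h_0=0$; another initial state can be absorbed into $\eta_1$. The inputs and the noise may be chosen adaptively. The learner knows $d\ge1$, which need only be an upper bound on the hidden dimension.

Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. Let $R_x,R_y,R_w$ be the maxima of $\norm{x_t},\norm{y_t},\norm{w_t}$ over $t\le T$. Let $R_\Theta\ge\max(\norm B,\norm C,\norm D)$, and put $X=R_\Theta R_x$. These numbers are used only in the analysis.

We call a system \emph{regular} if its spectral radius satisfies $\rho(A)\le1$ and $A=\Psi\Lambda\Psi^{-1}$, with $\Lambda$ diagonal and $\norm\Psi_F\norm{\Psi^{-1}}_F\le R_\Psi$. In that case we put $R=R_\Theta R_\Psi$. Every system allowed in \cite{HLSZZ} is regular.

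\subsection{The optimal gain of a known system}\label{sec:gain}

Suppose first that $(A,C)$ is observable. We use the following standard fact \cite[Appendix E]{KSH}. The Riccati equation
\begin{equation}\label{eq:dare}
\Pi=I+A\Pi A^\top-USU^\top,\qquad S=I+C\Pi C^\top,\qquad U=A\Pi C^\top S^{-1}
\end{equation}
has a unique positive semidefinite solution $\Pi$, and $F=A-UC$ satisfies $\rho(F)<1$. Define
\[
\gamma^2=\norm S,\qquad\text{so that}\qquad 1\le\det S\le\gamma^{2m}.
\]
The steady-state Kalman predictor with gain $U$ has loss at most $\gamma^2L$ (Lemma~\ref{lem:kalman}).

For a general system, we define $S$ and $\gamma$ from its \emph{observable part} $(O^\top AO,O^\top B,CO,D)$. Here the columns of $O$ are an orthonormal basis for the orthogonal complement of the unobservable subspace. That subspace is $A$-invariant and lies in $\ker C$, so the observable part produces the same outputs when driven by the noise $(O^\top\eta_t,\xi_t)$. If $C=0$, then $S=I$.

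\subsection{Notation for filters}

Sequences vanish for $t\le0$ unless stated otherwise. A power series $Q(z)=\sum_{j\ge0}Q_jz^j$ acts by $(Qu)_t=\sum_jQ_ju_{t-j}$. Thus \eqref{eq:lds} reads
\begin{equation}\label{eq:transfer}
y=G(Jx+w),\qquad G=[\,G_0\;\;I\,],\qquad G_0=C(I-zA)^{-1},\qquad J=\begin{bmatrix}B\\D\end{bmatrix},
\end{equation}
and $\norm J^2\le2R_\Theta^2$. We write $\oint$ for the mean over $|z|=1$, $\norm Q_\infty=\max_{|z|=1}\norm{Q(z)}$, and $\norm u_{[a,b]}^2=\sum_{t=a}^b\norm{u_t}^2$. If $Q$ has $k$ rows and degree at most $\ell$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\norm{Qu}_{[a,b]}\le\norm Q_\infty\norm u_{[a-\ell,b]},\qquad\sum_j\norm{Q_j}_F^2\le k\norm Q_\infty^2 .
\end{equation}

\section{Algorithm}

The algorithm learns over the following linear class.

\begin{definition}
An \emph{autoregressive predictor} with window $\ell\ge1$ is a pair $\theta=(\beta,P)$, with prediction
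\[
\Phi_t\theta=\sum_{j=1}^\ell\beta_jy_{t-j}+\sum_{j=0}^\ell P_jx_{t-j},\qquad P_j\in\R^{m\times n}.
\]
In \emph{scalar mode}, $\beta_j\in\R$ and $\norm\beta^2=\sum_j\beta_j^2$. In \emph{matrix mode}, $\beta_j\in\R^{m\times m}$ and $\norm\beta^2=\sum_j\norm{\beta_j}_F^2$. In both modes, $\norm P^2=\sum_j\norm{P_j}_F^2$.
\end{definition}

We say that a weight $\lambda$ is \emph{admissible} in round $t$ if
\begin{equation}\label{eq:cap}
\norm{\Phi_t\theta}^2\le\kappa\Big(\lambda\norm\beta^2+\mu_t\norm P^2+\sum_{s<t}\norm{\Phi_s\theta}^2\Big)\qquad\text{for all }\theta=(\beta,P),
\end{equation}
where $\kappa$ and $\mu_t$ are as in Algorithm~\ref{alg}. In words, the leverage of round $t$ is at most $\kappa$. The admissible weights form a closed, upward-closed set, which is nonempty by Lemma~\ref{lem:leverage}.

\begin{algorithm}[ht]
\caption{Online ridge regression with capped leverage}\label{alg}
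\begin{algorithmic}[1]
\STATE Input: window $\ell$, cap $\kappa>0$, and a mode. Set $\lambda_0=0$.
\FOR{$t=1,2,\dots$}
\STATE Receive $x_t$. Set $\mu_t=12(1+1/\kappa)\,\ell\max_{s\le t}\norm{x_s}^2$.
\STATE Let $\lambda_t$ be the smallest admissible weight that is at least $\lambda_{t-1}$.
\STATE Let $\theta_t$ be any minimizer of $f_t(\theta)=\lambda_t\norm\beta^2+\mu_t\norm P^2+\sum_{s<t}\norm{y_s-\Phi_s\theta}^2$.
\STATE Predict $\hat y_t=\Phi_t\theta_t$ and receive $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

There are $\nu\le(\ell+1)m(m+n)$ parameters. Besides the current window and weights, the algorithm stores $\sum_s\Phi_s^\top\Phi_s$ and $\sum_s\Phi_s^\top y_s$. To find $\lambda_t$, split
\[
M=\kappa^{-1}\Phi_t^\top\Phi_t-\sum_{s<t}\Phi_s^\top\Phi_s-\diag(0,\mu_tI)
\]
into blocks according to $(\beta,P)$. If $\mu_t>0$, then $M_{22}\prec0$, because $\norm x_{[t-\ell,t]}^2<\kappa\mu_t$. Condition \eqref{eq:cap} is then $\lambda I\succeq M_{11}-M_{12}M_{22}^{-1}M_{21}$. If $\mu_t=0$, it is $\lambda I\succeq M_{11}$. A round therefore takes $O(\nu^3)$ arithmetic operations and one symmetric eigenvalue computation of size at most $\nu$. We work in exact arithmetic.

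\section{Analysis}

\begin{theorem}[Main]\label{thm:main}
Algorithm~\ref{alg} satisfies the following bounds for all inputs, all noise sequences and all $T$. The constants in $O(\cdot)$ are absolute.
\begin{enumerate}
\item In scalar mode, with $\ell=40d^2$ and $\kappa=1/2$, every regular system has
\[
\Loss(T)\le O(1+R^2)\cdot(L+md^2X^2).
\]
\item Let $0<\eps\le1$. In matrix mode, with $\ell=\lceil40d^2/\eps\rceil$ and $\kappa=\eps/2$,
\[
\Loss(T)\le(1+\eps)\gamma^2L+O\big(md^2\gamma^2Y/\eps^2\big),
\]
where $Y$ may be taken to be any of the following:
\begin{itemize}
\item $(1+R^2)(R_w^2+X^2)/\eps^2$, if the system is regular;
\item $c\,(R_w^2+X^2)$, if $\rho(A)\le1$, where $c$ depends only on $A,C,d,\eps$;
\item $R_y^2+X^2$, for every system.
\end{itemize}
\item In matrix mode, with $\ell=2d^2$ and $\kappa=16\Delta$, every system with $\det S\le\Delta$ has
\[
\Loss(T)\le O(m\gamma^2\Delta)\cdot(L+d^2X^2).
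\]
In particular, $\Delta=\bar\gamma^{2m}$ gives ratio $O(m\bar\gamma^{2m+2})$ on all systems with $\gamma\le\bar\gamma$.
\end{enumerate}
\end{theorem}

The proof has three steps. We represent an LDS by filters of finite length, bound the loss of the algorithm on arbitrary sequences, and combine the two. The details are in Appendices~\ref{app:approx}, \ref{app:loss} and~\ref{app:main}.

\subsection{Approximation theorem for general LDSs}

\begin{definition}
An \emph{annihilator of length $\ell$} is a real $m\times m$ matrix polynomial $H$, with $H(0)=I$, such that $HG$ is a polynomial of degree at most $\ell$. Its \emph{gain} is $\norm{HG}_\infty$. It is \emph{scalar} if $H=pI$, in which case we identify it with $p$.
\end{definition}

Since $H$ is the last block of $HG$, it has degree at most $\ell$, and $\norm H_\infty$ is at most its gain. The identity $Hy=HGJx+HGw$ describes an autoregressive predictor whose error is exactly $HGw$.

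\begin{theorem}[Approximation]\label{thm:approx}
Let $0<\delta\le1$ and $\ell\ge2d^2/\delta$. The following annihilators of length $\ell$ exist.
\begin{enumerate}
\item[(a)] For every system, one with gain at most $e^\delta\gamma$.
\item[(b)] For every system, a scalar one with gain at most $e^\delta\sqrt{\det S}$.
\item[(c)] If $\rho(A)\le1$, a scalar one with $\norm p_\infty\le e^\delta$.
\item[(d)] If the system is regular, a scalar one with $\norm p_\infty\le e^{2\delta}$ and gain at most $e^{2\delta}\max(1,R/\delta)$.
\end{enumerate}
\end{theorem}

For comparison, the Cayley--Hamilton annihilator $\det(I-zA)$ has length $d$. When the eigenvalues cluster near $1$, its sup norm is close to $2^d$. Allowing length $O(d^2)$ brings this down to a constant.

\subsection{Loss bound for autoregressive predictors}

For a scalar polynomial $p$, let
\[
V_T(p)=\max_{t\le T}\norm{py}_{[t-\ell,t-1]}^2
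\]
be the largest energy of the filtered outputs in one window. Call $p$ a \emph{certificate} if it is real, $p(0)=1$, $\deg p\le\ell$ and $\norm p_\infty^2\le1+\kappa/2$.

\begin{theorem}[Loss bound]\label{thm:loss}
Let $x$ and $y$ be arbitrary sequences. For every $T$, every $\theta=(\beta,P)$ and every certificate $p$, Algorithm~\ref{alg} satisfies
\[
\Loss(T)\le(1+\kappa)\Big[\sum_{t=1}^T\norm{y_t-\Phi_t\theta}^2+\frac4\kappa V_T(p)\norm\beta^2+12\Big(1+\frac1\kappa\Big)\ell R_x^2\norm P^2\Big].
\]
\end{theorem}

The certificate $p=1$ gives a bound of the classical kind \cite{CLW}, in terms of $R_y$. The theorem says that the outputs may be measured after filtering by the best certificate in hindsight.

\subsection{Autoregressive predictors compete with true LDSs}

We apply Theorem~\ref{thm:loss} with $\theta$ and $p$ taken from Theorem~\ref{thm:approx}. When $p$ is an annihilator, one window of $py$ depends on only two windows of inputs and noise. Hence $V_T(p)$ does not involve $T$ or $R_y$. Part 1 of Theorem~\ref{thm:main} uses (d) in both roles. Part 2 uses (a) as the comparator, with certificate (d), (c) or $p=1$. Part 3 uses (a) as the comparator and (b) as the certificate, which accounts for the product $\gamma^2\Delta$.

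\section{Lower bounds}

The next theorem, proved in Appendix~\ref{app:lower}, shows that the ratios in Theorem~\ref{thm:main} are essentially optimal. All of its instances have zero inputs. Predictors may be randomized and computationally unbounded, and expectations are over their randomness.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix a system with $\rho(A)\le1$ and a number $0\le K<\gamma^2$. There are $c,c'>0$ such that, for every predictor and every $T$, some noise sequence with $R_w,R_y\le1$ gives $\E\,\Loss(T)\ge KL+cT-c'$.
\item[(b)] For all $R_\Theta>0$ and $R_\Psi>2$, some regular system with $d=2$ and $m=1$ has $\gamma^2\ge1+R^2/4$.
\item[(c)] Let $\bar\gamma^2>2$, $m\ge1$ and $L>0$. For every predictor, there are a system with $d=m$ and $\gamma\le\bar\gamma$, and noise of energy $L$, for which
\[
\E\,\Loss(m+2)\ge\tfrac12(\bar\gamma^2-2)^{m+1}L .
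\]
The right side is at least $\frac14\bar\gamma^{2m+2}L$ if $\bar\gamma^2\ge4(m+1)$.
\item[(d)] For every predictor and every $L>0$, one of the two scalar systems $A=\pm1$, $C=1$ has noise of energy $L$ for which $\E\,\Loss(2)\ge(\gamma^2+1)L$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match the ratios in parts 2 and 1 of Theorem~\ref{thm:main}, and (c) matches part 3 up to a factor $O(m)$. Since $L$ is arbitrary in (d), no bound with ratio close to $\gamma^2$ can have an additive term that depends only on the system and the inputs.

\section{Conclusion}

An unknown LDS can be predicted with a loss bound that, like the bound for a known one, involves neither the horizon nor the size of the state. For marginally stable systems under noise that is bounded in each round, the competitive ratio is essentially unaffected by ignorance of the system. For arbitrary systems and noise, it rises from $\gamma^2$ to about $\gamma^{2m+2}$.

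We have not determined whether the factor $m$ in the latter ratio is necessary, or whether the $d^2$ in the additive terms can be reduced.

\appendix

\section{Proof of the approximation theorem}\label{app:approx}

\subsection{Warm-up: a filter with infinite memory}

We first recall the innovations factorization \cite{KSH}, and include its short proof.

\begin{lemma}\label{lem:kalman}
Let $(A,C)$ be observable. Define
\[
H_*=I-zC(I-zF)^{-1}U,\qquad W=I+zG_0U,\qquad E=[\,C(I-zF)^{-1}\;\;H_*\,].
\]
Then $H_*G=E$, $H_*W=I$, and $\det H_*=\det(I-zA)/\det(I-zF)$. Moreover, $EE^*=S$ on the unit circle, so $\norm E_\infty=\gamma$.
\end{lemma}

The predictor $\hat y=(I-H_*)y+EJx$ thus has error $Ew$, and loss at most $\gamma^2L$.

\begin{proof}
Write $\Gamma=(I-zF)^{-1}$. Since $F+UC=A$, we have $I-z\Gamma UC=\Gamma(I-zA)$. Multiplying on the left by $C$ gives $H_*C=C\Gamma(I-zA)$, that is, $H_*G_0=C\Gamma$. This proves the first two identities. The third follows from $\det(I-zC\Gamma U)=\det(I-z\Gamma UC)$.

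Equation \eqref{eq:dare} gives $\Pi-F\Pi F^\top=I+UU^\top$ and $F\Pi C^\top=U$. For $|z|=1$,
\[
\Gamma(\Pi-F\Pi F^\top)\Gamma^*=\Pi+z\Gamma F\Pi+\bar z\,\Pi F^\top\Gamma^*,
\]
as one checks by multiplying by $\Gamma^{-1}$ on the left and by its adjoint on the right. Hence
\[
EE^*=I+C\Gamma(I+UU^\top)\Gamma^*C^\top-zC\Gamma U-\bar zU^\top\Gamma^*C^\top=I+C\Pi C^\top=S.\qedhere
\]
\end{proof}

\subsection{Cancelling poles}

\begin{lemma}\label{lem:zeros}
Let $r$ be a real polynomial of degree at most $d$, with $r(0)=1$ and no zero in the open unit disk. For $0<\delta\le1$, there is a real polynomial $f$ with
\[
f(0)=1,\qquad\deg f\le2d^2/\delta-d,\qquad\norm{fr}_\infty\le e^\delta .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil2d/\delta\rceil\ge2$. Following \cite{LSV}, we first construct a real polynomial $\varphi$ of degree at most $N-1$ with $\varphi(0)=1$, $\varphi(1)=0$ and $\norm\varphi_\infty\le e^{2/N}$.

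Let $c=\cos\frac\pi{2N}$, let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and put
\[
Q(z)=z^{N/2}\,\mathsf T_N\big(c\,(z^{1/2}+z^{-1/2})/2\big).
\]
Only the powers $N,N-2,\dots$ occur in $\mathsf T_N$, and its leading coefficient is $2^{N-1}$. So $Q$ is a real polynomial of degree $N$ with leading coefficient $c^N/2$.

Define $\psi(\omega)\in(0,\pi)$ by $\cos\psi=c\cos(\omega/2)$. Then $Q(e^{i\omega})=e^{iN\omega/2}\cos N\psi$, and
\[
|\psi'|=\frac{c\,|\sin(\omega/2)|}{2\sqrt{1-c^2\cos^2(\omega/2)}}\le\frac12,\qquad
|Q'(e^{i\omega})|^2=\frac{N^2}4\cos^2N\psi+N^2\psi'^2\sin^2N\psi\le\frac{N^2}4 .
\]
At $\omega=0$ we have $N\psi=\pi/2$ and $\psi'=0$, so $Q'(1)=0$. Set $\varphi(z)=\frac2{Nc^N}z^{N-1}Q'(1/z)$. Then $\varphi(0)=1$, $\varphi(1)=0$ and $\norm\varphi_\infty\le c^{-N}$. Integrating $\tan u\le4u/\pi$ gives $-\log\cos u\le2u^2/\pi$ on $[0,\pi/4]$. Therefore $c^{-N}\le e^{\pi/(2N)}\le e^{2/N}$.

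Now write $r=\prod_i(1-\alpha_iz)$, with at most $d$ factors and $|\alpha_i|\le1$, and let
\[
f(z)=\prod_i\frac{\varphi(\alpha_iz)}{1-\alpha_iz}.
\]
This is a polynomial with $f(0)=1$, of degree at most $d(N-2)\le2d^2/\delta-d$. It is real because the $\alpha_i$ are closed under conjugation. By the maximum principle, $\norm{fr}_\infty\le e^{2d/N}\le e^\delta$.
\end{proof}

\subsection{The logarithmic mean of a regular system}

The function $G_0$ may have poles on the unit circle. For a regular system, its logarithmic mean is nevertheless controlled by $R$, wherever the poles lie.

\begin{lemma}\label{lem:log}
For a regular system, $0<\delta\le1$ and $s=\max(1,R/\delta)$,
\[
\oint\log\big(1+\norm{G_0}_F^2/s^2\big)\le\log(1+2\delta).
\]
\end{lemma}

\begin{proof}
Write $G_0=\sum_iM_i/(1-\alpha_iz)$. Here $\alpha_i$ is the $i$th eigenvalue of $A$, and $M_i$ is the product of $C$, the $i$th column of $\Psi$ and the $i$th row of $\Psi^{-1}$. By Cauchy--Schwarz, $R_0:=\sum_i\norm{M_i}_F\le R$. Discard the indices with $M_i=0$; if none remain, the claim is trivial. Define
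\[
v_i=\sqrt{\norm{M_i}_F/R_0},\qquad\Lambda=\diag(\alpha_i),\qquad Z=\Lambda(I-\delta vv^\top).
\]
Since $\norm v=1$ and $\norm\Lambda\le1$, every complex vector $u$ satisfies
\[
\norm{Zu}^2\le\norm u^2-\delta(2-\delta)|v^\top u|^2\le\norm u^2-\delta|v^\top u|^2 .
\]
Summing along the orbit of $u$ gives
\begin{equation}\label{eq:damp}
\sum_{j\ge0}|v^\top Z^ju|^2\le\norm u^2/\delta .
\end{equation}

Let $q=1-\delta z\,v^\top(I-zZ)^{-1}\Lambda v$. By \eqref{eq:damp}, this rational function has square-summable coefficients, so it has no pole in the closed disk, and $\oint|q|^2\le1+\delta$. Since $Z+\delta\Lambda vv^\top=\Lambda$, the first computation in the proof of Lemma~\ref{lem:kalman} gives
\[
q\,v^\top(I-z\Lambda)^{-1}=v^\top(I-zZ)^{-1}.
\]
The $(a,b)$ entry of $G_0$ is $v^\top(I-z\Lambda)^{-1}u^{ab}$, where $u^{ab}_i=(M_i)_{ab}/v_i$. Also $\sum_{a,b}\norm{u^{ab}}^2=R_0^2$. Applying \eqref{eq:damp} to each entry yields $\oint\norm{qG_0}_F^2\le R^2/\delta\le\delta s^2$.

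Finally, $\oint\log|q|\ge\log|q(0)|=0$ by Jensen's formula. By concavity of the logarithm,
\[
\oint\log\Big(1+\frac{\norm{G_0}_F^2}{s^2}\Big)\le\oint\log\Big(|q|^2+\frac{\norm{qG_0}_F^2}{s^2}\Big)\le\log(1+2\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Let $\chi=\det(I-zA)$, so that $\chi G$ is a polynomial of degree at most $d$. In each part we choose a polynomial $r$ and take $f$ from Lemma~\ref{lem:zeros}. The product of $f$ with a polynomial of degree at most $d$ has degree at most $\ell$.

For (a) and (b) we may assume observability. Indeed, if $G'$ is the transfer function of the observable part, then $G=G'\diag(O^\top,I)$. So an annihilator for $G'$ is an annihilator for $G$ with the same gain.

\emph{(a)} Take $r=\det(I-zF)$. Then $rE$ is a polynomial of degree at most $d$. Hence $H=frH_*$ is an annihilator of length $\ell$, and $\norm{HG}_\infty=\norm{frE}_\infty\le e^\delta\gamma$.

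\emph{(b)} Take the same $r$, and let $p=f\chi$. This is a scalar annihilator of length $\ell$. By Lemma~\ref{lem:kalman},
\[
pG=fr\,(\det H_*)\,G=fr\,\adj(H_*)\,E .
\]
On the unit circle $\norm{S^{-1/2}E}=1$, so the last block $S^{-1/2}H_*$ is a contraction. Its adjugate is a contraction too, since the singular values of an adjugate are products of $m-1$ singular values of the matrix. Moreover,
\[
\adj(H_*)\,E=\sqrt{\det S}\;\adj(S^{-1/2}H_*)\,S^{-1/2}E .
\]
Thus $\norm{pG}_\infty\le e^\delta\sqrt{\det S}$.

\emph{(c)} If $\rho(A)\le1$, then $\chi$ has no zero in the open disk. Take $r=\chi$ and $p=f\chi$.

\emph{(d)} Let $s=\max(1,R/\delta)$. On the unit circle, $|\chi|^2+\norm{\chi G_0}_F^2/s^2$ is a nonzero, nonnegative, even trigonometric polynomial of degree at most $d$. By the Fej\'er--Riesz theorem, it equals $\sigma^2|r|^2$ for some $\sigma>0$ and some $r$ satisfying the hypotheses of Lemma~\ref{lem:zeros}. Jensen's formula gives $\oint\log|\chi|=\oint\log|r|=0$. Hence $\sigma^2\le1+2\delta\le e^{2\delta}$ by Lemma~\ref{lem:log}. The scalar annihilator $p=f\chi$ then satisfies, on the circle,
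\[
|p|^2+\norm{pG_0}_F^2/s^2=\sigma^2|fr|^2\le e^{4\delta}.
\]
So $\norm p_\infty\le e^{2\delta}$. Since $s\ge1$, we also have $\norm{pG}^2\le|p|^2+\norm{pG_0}_F^2\le s^2e^{4\delta}$ on the circle. \qed

\section{Proof of the loss bound}\label{app:loss}

\subsection{Bounding the leverage}

\begin{lemma}\label{lem:leverage}
For every certificate $p$, the weight $\lambda=\frac4\kappa\norm{py}^2_{[t-\ell,t-1]}$ is admissible in round $t$. Consequently, Algorithm~\ref{alg} is well defined, and $\lambda_T\le\frac4\kappa V_T(p)$.
\end{lemma}

\begin{proof}
Fix $\theta=(\beta,P)$, and note that $\Phi_s=0$ for $s\le0$. A scalar filter commutes with every matrix filter, so
\[
\Phi_t\theta+\sum_{j=1}^\ell p_j\Phi_{t-j}\theta=\sum_{i=1}^\ell\beta_i(py)_{t-i}+\sum_{i=0}^\ell P_i(px)_{t-i}.
\]
By \eqref{eq:parseval}, $\sum_{j\ge1}p_j^2\le\norm p_\infty^2-1\le\kappa/2$, and
\[
\norm{px}^2_{[t-\ell,t]}\le(1+\kappa/2)(2\ell+1)\max_{s\le t}\norm{x_s}^2\le\kappa\mu_t/4 .
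\]
Applying Cauchy--Schwarz to each of the three sums gives, in either mode,
\[
\norm{\Phi_t\theta}\le\sqrt{\frac\kappa2}\Big(\sum_{s<t}\norm{\Phi_s\theta}^2\Big)^{1/2}+\sqrt{\frac\kappa4}\sqrt\lambda\,\norm\beta+\sqrt{\frac\kappa4}\sqrt{\mu_t}\,\norm P .
\]
Since $\frac\kappa2+\frac\kappa4+\frac\kappa4=\kappa$, one more application gives \eqref{eq:cap}.

The polynomial $p=1$ is a certificate, so an admissible weight always exists. For any certificate, $\frac4\kappa V_T(p)$ is admissible in all rounds $t\le T$. The bound on $\lambda_T$ follows by induction on $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

Let $f_t^+(\theta)=f_t(\theta)+\norm{y_t-\Phi_t\theta}^2$ and $e_t=y_t-\hat y_t$. The function $f_t$ is a nonnegative quadratic, so it attains its minimum. Its quadratic part is the expression in parentheses in \eqref{eq:cap}, with $\lambda=\lambda_t$. Since $\theta_t$ is a minimizer, $f_t(\theta_t+u)\ge f_t(\theta_t)+\norm{\Phi_tu}^2/\kappa$ for every $u$. Therefore
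\[
\min f_t^+\ge\min f_t+\min_{a\in\R^m}\Big(\frac{\norm a^2}\kappa+\norm{e_t-a}^2\Big)=\min f_t+\frac{\norm{e_t}^2}{1+\kappa}.
\]
The weights $\lambda_t$ and $\mu_t$ are nondecreasing, so $f_{t+1}\ge f_t^+$ pointwise. Summing over $t$ and using $\min f_1=0$ gives $\Loss(T)\le(1+\kappa)f_T^+(\theta)$ for every $\theta$. It remains to substitute the value of $\mu_T$ and the bound on $\lambda_T$ from Lemma~\ref{lem:leverage}. \qed

\section{Proof of the main theorem}\label{app:main}

\subsection{Perturbation analysis}

Let $H$ be an annihilator of length $\ell$ with gain at most $g$. In scalar mode, assume that $H$ is scalar. Define $\theta$ by $\beta_j=-H_j$ and $P_j=(HG)_jJ$. By \eqref{eq:transfer}, $y_t-\Phi_t\theta=(HGw)_t$. So \eqref{eq:parseval} gives
\[
\sum_{t\le T}\norm{y_t-\Phi_t\theta}^2\le g^2L,\qquad\norm P^2\le2mg^2R_\Theta^2,\qquad\norm\beta^2\le b,
\]
where $b=mg^2$ in matrix mode and $b=\norm H_\infty^2-1$ in scalar mode. By Theorem~\ref{thm:loss}, every certificate $p$ satisfies
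\begin{equation}\label{eq:master}
\Loss(T)\le(1+\kappa)\Big[g^2L+\frac{4b}\kappa V_T(p)+24\Big(1+\frac1\kappa\Big)m\ell g^2X^2\Big].
\end{equation}

Suppose also that $p$ is a scalar annihilator of length $\ell$ with gain at most $g'$. Then $\norm{py}_{[t-\ell,t-1]}\le g'\norm{Jx+w}_{[t-2\ell,t-1]}$, by \eqref{eq:transfer} and \eqref{eq:parseval}. Hence
\begin{equation}\label{eq:V}
V_T(p)\le2g'^2\big(4\ell X^2+\min\{L,\,2\ell R_w^2\}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.} Take $\delta=1/20$, and let $H=p$ be given by Theorem~\ref{thm:approx}(d). Then $\norm p_\infty^2\le e^{1/5}\le5/4$, so $p$ is a certificate and $b\le1/4$. We may take $g^2=g'^2=500(1+R^2)$. By \eqref{eq:master} and \eqref{eq:V},
\[
\Loss(T)\le\tfrac32\big[g^2L+2V_T(p)+72m\ell g^2X^2\big]\le\tfrac32g^2\,(5L+88m\ell X^2).
\]

\emph{Part 2.} Take $\delta=\eps/20$, and let $H$ be given by Theorem~\ref{thm:approx}(a), with $g=e^\delta\gamma$. For $\eps\le1$, convexity gives $e^{\eps/10}\le1+\eps/8$ and $e^{\eps/5}\le1+\eps/4$. The first inequality implies $(1+\kappa)g^2\le(1+\eps)\gamma^2$. So \eqref{eq:master} becomes
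\[
\Loss(T)\le(1+\eps)\gamma^2\Big[L+\frac m\eps\big(8V_T(p)+72\ell X^2\big)\Big].
\]
The second inequality shows that the annihilators in (c) and (d) are certificates. We now have three choices of $p$.
\begin{itemize}
\item For a regular system, use (d) and \eqref{eq:V}, with $g'^2=500(1+R^2)/\eps^2$.
\item If $\rho(A)\le1$, use (c) and \eqref{eq:V}. The gain $g'$ is finite and depends only on $A,C,d,\eps$.
\item For any system, use $p=1$, for which $V_T(1)\le\ell R_y^2$.
\end{itemize}
In each case $V_T(p)+\ell X^2=O(\ell Y)$. Since $\ell=O(d^2/\eps)$, the claim follows.

\emph{Part 3.} Take $\delta=1$, with $H$ from (a) and $p$ from (b). Since $e^2<8$, we may take $g^2=8\gamma^2$ and $g'^2=8\Delta=\kappa/2$. As $\norm p_\infty\le g'$, the polynomial $p$ is a certificate. By \eqref{eq:V}, $V_T(p)\le\kappa(L+4\ell X^2)$. Using $\Delta\ge1$ in \eqref{eq:master}, we obtain
\[
\Loss(T)\le17\Delta\cdot8\gamma^2\big[L+4m(L+4\ell X^2)+26m\ell X^2\big]\le136\,m\gamma^2\Delta\,(5L+42\ell X^2).
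\]
This proves the theorem. \qed

\medskip
For a regular system, the additive term in part 2 is polynomial in $R$, as stated in the introduction. Indeed, Theorem~\ref{thm:approx}(d) with $\delta=1$ gives a fixed predictor with loss at most $e^4\max(1,R^2)L$. Theorem~\ref{thm:lower}(a) then forces $\gamma^2\le e^4\max(1,R^2)$.

\section{Proof of the lower bounds}\label{app:lower}

We use one observation repeatedly. Suppose that, given the past, $y_t$ is a known vector plus $\pm u$, with a uniformly random sign. Then every predictor has expected loss at least $\norm u^2$ in round $t$. A lower bound that holds on average over random instances also holds for some fixed instance.

\paragraph{Part (a).} We may pass to the observable part. Its spectral radius is at most $1$, and its state noise $\eta$ lifts to the noise $O\eta$, of the same norm, for the original system. Choose $\delta\in(0,1]$ with $Ke^{2\delta}<\gamma^2$, and take $p$ from Theorem~\ref{thm:approx}(c). Let $u$ be a unit vector with $Su=\gamma^2u$. In this part, $O(\cdot)$ hides constants that depend on the system and on $p$, but not on $T$ or on the scale $a>0$.

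Let $e_t=a\sigma_tu$ for $1\le t\le T$, with independent uniform signs $\sigma_t$, and let $e_t=0$ otherwise. Put $v=pe$ and $y=Wv$. The filter $pW=pI+z(pG_0)U$ is a polynomial with constant term $I$. So $\norm{y_t}=O(a)$, and $y_t-e_t$ depends only on earlier signs. On this sequence, every predictor has expected loss at least $a^2T$.

It remains to produce $y$ with little noise. Define a two-sided sequence by
\[
\tilde w_t=\sum_{j\ge0}E_j^\top S^{-1}v_{t+j},\qquad t\in\mathbb Z .
\]
The coefficients $E_j$ decay geometrically, so $\norm{\tilde w_t}=O(a)$. Since $EE^*=S$ on the circle, $E\tilde w=v$ on $\mathbb Z$. Every $v_t$ is a multiple of $u$, so
\[
\sum_{t\in\mathbb Z}\norm{\tilde w_t}^2=\sum_tv_t^\top S^{-1}v_t=\gamma^{-2}\sum_t\norm{v_t}^2\le e^{2\delta}a^2T/\gamma^2 .
\]
For $j\ge1$ we have $E_j=CF^{j-1}[\,F\;\;{-U}\,]$. Hence, for $t\ge1$, the terms $\tilde w_s$ with $s\le0$ contribute $CF^{t-1}\zeta$ to $(E\tilde w)_t$, where
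\[
\zeta=\sum_{s\le0}F^{-s}[\,F\;\;{-U}\,]\tilde w_s,\qquad\norm\zeta=O(a).
\]
Adding $\zeta$ to $\eta_1$ has the same effect. Let $w$ be $\tilde w$ restricted to $t\ge1$, with this change. Then $Ew=v$, and so $Gw=WEw=y$. For every choice of signs, $R_w=O(a)$ and $L\le e^{2\delta}a^2T/\gamma^2+O(a^2)$. Fix $a$ small enough that $R_w,R_y\le1$. The claim follows with $c=a^2(1-Ke^{2\delta}/\gamma^2)$.

\paragraph{Part (b).} Let $s=R_\Psi/2$ and $a=\sqrt{s^2-1}$, and take
\[
A=\begin{bmatrix}0&a\\0&1\end{bmatrix},\qquad C=[\,R_\Theta\;\;0\,],\qquad\Psi=\begin{bmatrix}1&a/s\\0&1/s\end{bmatrix},\qquad\Psi^{-1}=\begin{bmatrix}1&-a\\0&s\end{bmatrix}.
\]
The system is observable, $A=\Psi\diag(0,1)\Psi^{-1}$, and $\norm\Psi_F\norm{\Psi^{-1}}_F=2s=R_\Psi$. We have $\Pi=F\Pi F^\top+I+UU^\top\succeq I$. By the matrix inversion lemma, \eqref{eq:dare} then gives
\[
\Pi=I+A(\Pi^{-1}+C^\top C)^{-1}A^\top\succeq I+A(I+C^\top C)^{-1}A^\top .
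\]
Thus $\Pi_{11}\ge1+a^2=s^2$, and $\gamma^2=1+R_\Theta^2\Pi_{11}\ge1+R^2/4$.

\paragraph{Part (c).} Let $a=\sqrt{\bar\gamma^2-2}$, and let $\sigma_0,\dots,\sigma_m$ be independent uniform signs. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\R^m$, with indices taken modulo $m$. Set $C=I$ and $A\mathbf e_i=a\sigma_i\mathbf e_{i+1}$ for $1\le i\le m$. Since $AA^\top=a^2I$, equation \eqref{eq:dare} is solved by $\Pi=\pi_0I$, where $\pi_0>0$ satisfies $\pi_0=1+a^2\pi_0/(1+\pi_0)$. Hence $\gamma^2=1+\pi_0\le2+a^2=\bar\gamma^2$.

Take $\eta_1=-\xi_1=\sigma_0\sqrt{L/2}\,\mathbf e_1$, with no noise afterwards. Then $y_1=0$, and for $1\le j\le m+1$,
\[
y_{j+1}=s_j\,a^j\sqrt{L/2}\;\mathbf e_{j+1},\qquad\text{where } s_j=\sigma_0\sigma_1\cdots\sigma_j\ \ (j\le m),\quad s_{m+1}=s_m\sigma_1 .
\]
The map $(\sigma_0,\dots,\sigma_m)\mapsto(s_1,\dots,s_{m+1})$ is a bijection. Its inverse is given by $\sigma_1=s_ms_{m+1}$, $\sigma_0=s_1\sigma_1$, and $\sigma_j=s_{j-1}s_j$ for $2\le j\le m$. So the signs $s_j$ are independent and uniform. The expected loss in round $m+2$ is therefore at least $a^{2m+2}L/2$. The last assertion of (c) follows from Bernoulli's inequality.

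\paragraph{Part (d).} For both systems, \eqref{eq:dare} reads $\Pi^2=\Pi+1$, so $\gamma^2=(3+\sqrt5)/2$. The first two outputs are $y_1=\eta_1+\xi_1$ and $y_2=\pm\eta_1+\eta_2+\xi_2$. The matrix $M_\pm$ that maps the noise to $(y_1,y_2)$ satisfies
\[
M_\pm M_\pm^\top=\begin{bmatrix}2&\pm1\\\pm1&3\end{bmatrix}.
\]
Its top eigenvalue is $(5+\sqrt5)/2=\gamma^2+1$, with a unit eigenvector $(u_1,\pm u_2)$, where $u_1,u_2>0$ are the same for both systems. Thus each of the four vectors $\sqrt{(\gamma^2+1)L}\,(\pm u_1,\pm u_2)$ is produced by one of the two systems with noise of energy $L$. Choosing among them uniformly forces expected loss at least $(\gamma^2+1)L$. \qed

\end{document}
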